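\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Gam}{\bm\Gamma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}

\title{The Koml\'os Problem in $O(mn)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

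\begin{abstract}
\noindent We give a randomized algorithm that takes an $m\times n$ matrix with columns of Euclidean norm at most one and always returns a signing of discrepancy below $14.5$. For word-sized rational entries it uses $O(mn)$ expected operations on a word RAM, with no logarithmic factor. It uses $O(nt)$ if the matrix is stored sparsely and has at most $t$ nonzero entries per column. On arbitrary rational input of length $L_{\rm in}$ it uses $\tO(L_{\rm in})$ expected bit operations. Anand and Chen obtained discrepancy $99$ in $\tO(L_{\rm in}+n^\omega)$ expected bit operations, and the smallest earlier algorithmic constant that we know of is $37.54$, due to Akbas and Sra. We keep the spectral signing framework and replace its linear algebra by a stationary Metropolis chain with a compactly supported density. In a number of sweeps independent of the dimensions, the chain produces an approximate eigenvector of an implicit Hessian that obeys every row constraint with certainty.
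\end{abstract}

\section{Introduction}

Let $\m A\in\R^{m\times n}$ have columns of Euclidean norm at most one. The Koml\'os problem is to give each column a sign so that the signed sum is small in every coordinate, that is, to bound
\[
 \disc(\m A)=\min_{\eps\in\{-1,1\}^n}\|\m A\eps\|_\infty
\]
by an absolute constant. After rescaling, such a bound gives discrepancy $O(\sqrt t)$ for set systems in which each element lies in at most $t$ sets, as Beck and Fiala conjectured \cite{BF}. Guo, Fang, and Lu \cite{GFLe} proved that $\disc(\m A)\le3\sqrt{2\pi}$. Karingula and Lovett \cite{KL} gave an elementary proof of a constant bound, and Akbas and Sra \cite{AS} lowered the constant to $6.9013$.

These proofs do not find a signing efficiently. The first polynomial-time algorithm is the spectral signing algorithm of Guo, Fang, and Lu \cite{GFLa}. Li \cite{Li} obtained discrepancy $99$ in $\tO(mn+n^{\omega+2})$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. Akbas and Sra \cite{AS} obtained $37.54$ in $\tO(mn+n^4)$. These algorithms are deterministic. Using randomness, Anand and Chen \cite{AC} reached discrepancy $99$ in $\tO(L_{\rm in}+n^\omega)$ expected bit operations, where $L_{\rm in}$ is the input length. Linear time was known with the weaker bound $O(\sqrt{\log n})$ \cite{Aden}, and for set systems in which $t$ is somewhat larger than $\log n$ \cite{AT}. We show that a constant Koml\'os bound can be attained, in expectation, within a constant factor of the time needed to read an $m\times n$ array.

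\subsection{Main Result}

We work on a word RAM with words of $\Omega(\log(m+n))$ bits, unit-cost arithmetic, and random words. The input is a list of the $N$ nonzero entries, with zero rows and columns omitted. A dense array is converted to this form in $O(mn)$ operations. Let $t$ be the largest number of nonzero entries in a column. The notation $\tO$ hides powers of the logarithm of the input length.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a randomized algorithm that, given $\m A\in\mathbb Q^{m\times n}$ with column norms at most $1$, always returns $\eps\in\{-1,1\}^n$ with $\|\m A\eps\|_\infty<14.5$.
\begin{enumerate}
\item[(i)] If every numerator and denominator fits in $O(1)$ words, the expected number of word operations is $O\bigl(N\log^c(2nt/N)\bigr)$. In particular it is $O(nt)$, and hence $O(mn)$.
\item[(ii)] For entries of any length, the expected number of bit operations is $\tO(L_{\rm in})$.
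\end{enumerate}
\end{theorem}

\begin{remark}
The bound $O(mn)$ is optimal for dense arrays. On the zero matrix, an always-correct algorithm must inspect at least $n-14$ entries of each row, since otherwise $15$ unread entries could be set equal to the output signs. For set systems of maximum degree $t$, we get discrepancy below $14.5\sqrt t$ in $O(nt)$ expected time for every $t$. (The proof gives $14.47$, which leaves room to approximate $\sqrt t$ by a rational.)

The ratio $nt/N$ is the largest column size divided by the average one. So the time is $O(N)$ when this ratio is bounded. We do not prove $O(N)$ for very uneven column sizes, where a polylogarithmic factor remains. The hidden constants are far too large for practical use.
\end{remark}

\subsection{Proof Overview}

Spectral signing \cite{GFLa,Li} moves a point $x$ from the center of the cube to a vertex. Rows with large remaining mass are held still. Every other row has two concave barriers, whose exponentials are the weights in a nonnegative matrix $\m M$. A bound on $\lambda_{\max}(\m M)$ limits the number of barriers near zero, so these can be held still too. Anand and Chen \cite{AC} control the eigenvalue through a resolvent potential, freeze the rows to which this potential is most sensitive, and take steps with random signs. We use all of these ideas. Two things stand between their algorithm and linear time. Their directions come from dense linear algebra, and their steps are shortened by logarithmic factors so that no row moves too far.

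We divide the algorithm into \emph{phases}, each of which fixes a constant fraction of the active coordinates. Phase $k$ may raise the discrepancy threshold and the eigenvalue bound by $O(\delta)$, where $\delta\approx k^{-2}$, and these increases are summable. The main task is to perform a phase in $\delta^{-O(1)}$ passes over the active columns, with no dependence on $m$ or $n$. The number of active columns then falls geometrically while the number of passes grows polynomially.

No union bound over the rows is available within this budget. Instead, we generate each step by a Metropolis chain whose state has one coordinate for each constraint and is confined to a cube. Every constraint then holds with certainty. The chain starts from its stationary law, and reversibility gives matrix bounds on the covariance of its displacement from both sides (Lemma~\ref{lem:metropolis}). In directions that nearly satisfy the constraints, it moves almost as far as a free random walk.

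A step must also avoid the positive curvature of the potential. The Hessian $\m S$ is dense and involves a matrix inverse, but with auxiliary variables the equation $(\m S+\lambda\m I)h=0$ becomes a sparse linear system. We give this system to the chain as further constraints, for a random integer $\lambda\ge0$. After averaging over $\lambda$, the covariance is concentrated on the part of the spectrum below a constant (Theorem~\ref{thm:sampler}).

The smaller constant comes from the barriers and the dimension count. We use logarithmic moment generating functions of clipped entries. Their curvature is an exact multiple of their squared gradient, however large the entries are, so no coefficient has to be deleted.

\subsection{Related Work}

Bansal \cite{Bansal} and Lovett and Meka \cite{LM} made Spencer's theorem \cite{Spencer} constructive, and Bansal, Dadush, and Garg \cite{BDG} did the same for Banaszczyk's $O(\sqrt{\log n})$ bound \cite{Bana}. The concave barriers of spectral signing have precursors in the work of Bansal and Jiang \cite{BJ} and Guillen and Kobzar \cite{GK}; see \cite{BansalExp} for an exposition. Our dimension count is a variant of the joint inertia count of Akbas and Sra \cite{AS}, which develops Li's estimate for the resolvent term. Moment generating functions are the classical pessimistic estimators of Raghavan \cite{Rag}. Our clipping resembles the $\ell_1+\ell_2$ decomposition used for Rademacher sums \cite{MS}.

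Jain, Sah, and Sawhney \cite{JSS} and Jambulapati, Reis, and Tian \cite{JRT} attained Spencer's bound in nearly input-sparsity time by convex optimization. Walks that preserve a fixed density were developed for online discrepancy by Liu, Sah, and Sawhney \cite{LSS} and Aden-Ali \cite{Aden}. The idea of confining such a walk by a compactly supported density, with rejections controlled by Fisher information, is due to Smirnov and Vershynin \cite{SV}, and is also used by Altschuler and Tikhomirov \cite{AT}. These online algorithms visit each column once. We run the chain for many sweeps and use it to solve a linear system approximately. The variance calculation for reversible chains that we need is standard; compare Ball's proof that Hilbert space has Markov type two \cite{Ball}.

\subsection{Notation}

Norms are Euclidean or operator norms unless marked otherwise. We write $\preceq$ for the Loewner order, $\ones$ for the all-ones vector, and $y_+=\max\{y,0\}$. The \emph{index} of a symmetric matrix is its number of positive eigenvalues. Row $i$ of $\m A$ is $a_i^\top$. The letter $K$ and all implied constants are absolute, and $\delta$ is always sufficiently small in terms of them. Symbols defined in a proof are local to it. Outside Section~\ref{sec:precision}, we assign unit cost to real arithmetic, comparisons, $\exp$, $\log$, and uniform samples.

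\section{The phased signing algorithm}

We first describe the invariant that holds between phases, then the geometry of one step, and finally the algorithm.

\subsection{Rows and barriers}

The algorithm maintains $x\in[-1,1]^n$ and a set $V$ of $s$ \emph{active} coordinates. All other coordinates equal $\pm1$. Matrices and row vectors are restricted to $V$, except that $a_i^\top x$ is always the full sum. The \emph{mass} of row $i$ is $q_i=\sum_{j\in V}a_{ij}^2$, so $\sum_iq_i\le s$.

Let $\eta=6/5$. For $c\in\R$, let $\bar c$ be the point of $[-1,1]$ nearest to $c$. For $x\in[-1,1]$, define
\[
 \psi(c,x)=(|c|-1)_++\frac1\eta\log\bigl(\cosh(\eta\bar c)+x\sinh(\eta\bar c)\bigr).
\]

\begin{lemma}\label{lem:psi}
The function $\psi$ has the following properties.
\begin{enumerate}
\item[(a)] $cx\le\psi\le cx+\frac35c^2$, and $\bar cx\le\psi-(|c|-1)_+\le\bar cx+\frac35\bar c^2$.
\item[(b)] $\psi_{xx}=-\eta\psi_x^2$ and $|\psi_x|\le5|\bar c|$.
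\item[(c)] $c\psi_c-\psi$ is at most $\frac35c^2$ if $|c|<1$, and at most $2$ if $|c|>1$.
\end{enumerate}
\end{lemma}

Every row begins as \emph{large} and is later \emph{released}. A released row has a \emph{scale} $r_i\le1/5$. Its \emph{effective size} at scale $r$ and its \emph{shape} $z_i\in\R^V$ are
\[
 \nu_i(r)=\sum_{j\in V}\min\{a_{ij}^2/r^2,1\},\qquad
 z_{ij}=\tfrac18\min\{a_{ij}^2/r_i^2,1\}.
\]
Given a threshold $H$, the row has a barrier for each sign $\sigma=\pm1$:
\[
 u_{i\sigma}(x)=\frac25\Biggl[\frac{\sigma\sum_{j\notin V}a_{ij}x_j-H}{r_i}
 +\sum_{j\in V}\psi\Bigl(\frac{\sigma a_{ij}}{r_i},x_j\Bigr)\Biggr]+9.84 .
\]
As in \cite{GFLa,Li}, large rows leave a diagonal deposit and the other rows contribute rank-one terms:
\[
 \m B=\frac18\sum_{i\text{ large}}\diag\bigl((a_{ij}^2)_{j\in V}\bigr)\preceq\frac18\m I,\qquad
 \overline{\m M}=\m B+\sum_{i\text{ released},\,\sigma}e^{u_{i\sigma}}z_iz_i^\top .
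\]
The \emph{invariant with parameters $(H,b)$} is
\begin{equation}\label{eq:inv}
 |a_i^\top x|\le H-14.45\ \ (i\text{ large}),\qquad
 u_{i\sigma}(x)\le0\ \ (i\text{ released}),\qquad
 \overline{\m M}\preceq b\m I .
\end{equation}
By Lemma~\ref{lem:psi}(a), it implies $\|\m Ax\|_\infty\le H$. It holds with $(H,b)=(14.45,0.175)$ at $x=0$, when all rows are large.

Each phase has a parameter $\delta$, smaller than that of the preceding phase. It begins with the following \emph{row update}, in which $\gamma=1-10^{-4}$.
\begin{enumerate}
\item Remove from $V$ the coordinates that equal $\pm1$.
\item Release every large row with $q_i\le11/5$, and give it scale $1/5$.
\item For each released row, replace $r_i$ by $\gamma r_i$ as long as $r_i>\delta^3$ and $\nu_i(\gamma r_i)<8$.
\end{enumerate}
A released row is then \emph{medium} if $r_i>\delta^3$, and \emph{small} otherwise. Rows with no active entry never change again and are not processed further.

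\begin{lemma}\label{lem:update}
The row update preserves \eqref{eq:inv}. After it, medium rows satisfy $7.998\le\nu_i(r_i)\le55$. Small rows satisfy $\nu_i(r_i)<8$ and $r_i\ge\delta^3/2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rows}.

\subsection{A subspace for one step}\label{sec:subspace}

Fix a phase and let $x^0$ be its starting point. The set $V$, the scales, and $H$ do not change during the phase. Put
\[
 \Lambda=\delta^{-7},\qquad\Theta=\delta^{-10},\qquad\xi=\delta^{100},\qquad\zeta=\xi^9 .
\]
Index the signed medium rows by $\iota=(i,\sigma)$, and write $z_\iota=z_i$ and $g_\iota=\nabla u_\iota(x)$. Each $u_\iota$ is a sum of concave functions of single coordinates. Lemmas~\ref{lem:psi} and~\ref{lem:update}, with the column norm bound, give
\begin{equation}\label{eq:basic}
 \partial_j^2u_\iota=-3g_{\iota j}^2,\qquad g_{\iota j}^2\le32z_{\iota j},\qquad
 \|g_\iota\|^2\le220,\qquad\sum_\iota32z_{\iota j}\le\Lambda .
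\end{equation}
In particular, there are at most $\Lambda s$ signed medium rows. For a small row, let $\bar a_i$ be its active part with entries clipped to $[-r_i,r_i]$. Then $\|\bar a_i\|^2\le8\delta^6$.

Small rows are left out of the spectral matrix during the phase. Let $\Gam$ have columns $e^{u_\iota(x)/2}z_\iota$, and set $\m M(x)=\m B+\Gam\Gam^\top$. A \emph{state} is a pair $(x,\beta)$ with $0.175\le\beta\le0.1751$ and $\m M(x)\preceq(\beta-\zeta)\m I$. At a state, define
\[
 \m R=(\beta\m I-\m M)^{-1},\qquad\Phi(x,\beta)=\ones^\top\m R\ones,\qquad
 \widehat{\m R}=\sum_{0\le l<\zeta^{-2}}\beta^{-l-1}\m M^l,\qquad\hat v=\widehat{\m R}\ones .
\]
Up to an additive term, $\Phi$ is the potential of \cite{AC}. The algorithm computes $\hat v$ but never $\m R$.

A signed medium row is \emph{tight} if $u_\iota\ge-\delta$, and \emph{heavy} if its \emph{load} $z_\iota^\top\hat v$ exceeds $\Theta$. Let $\cF$ be the set of tight or heavy rows. The others form the set $\cL$ of \emph{light} rows. A small row has \emph{drifted} if $|\bar a_i^\top(x-x^0)|\ge\delta/2$. An active coordinate is \emph{free} if $|x_j|\le1-\xi^3$. The state is \emph{admissible} if
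\begin{enumerate}
\item[(A1)] $\ones^\top\hat v\le s/\delta^2$;
\item[(A2)] at most $\delta s$ small rows have drifted; and
\item[(A3)] fewer than $s/200$ active coordinates are not free.
\end{enumerate}

There are two matrices of constraints. The rows of $\m F$ are the large rows, the gradients $g_\iota^\top$ for $\iota\in\cF$, and the drifted rows $\bar a_i^\top$. A step must leave these almost unchanged. The rows of $\m G$ are those of the identity, all the $g_\iota^\top$, and all the $\bar a_i^\top$. A step must change these by a bounded amount. In both matrices, each column has squared norm at most $2\Lambda$.

Finally, let row $\iota$ of $\m J$ be $e^{u_\iota/2}(z_\iota^\top\hat v)g_\iota^\top$ for $\iota\in\cL$, and zero for $\iota\in\cF$. The curvature of the potential is described by
\[
 \m S=\m J^\top\m N\m J-\m D,\qquad
 \m N=\m I+2\Gam^\top\m R\Gam,\qquad
 \m D=3\diag(\m J^\top\m J).
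\]

\begin{proposition}[A subspace of nonpositive curvature]\label{prop:subspace}
At an admissible state, $\m F$ has at most $s$ rows. There is a subspace of $\ker\m F$, supported on the free coordinates and of dimension at least $s/1000$, on which $h^\top\m Sh\le0$.
\end{proposition}

The proof is in Appendix~\ref{app:curv}. The algorithm does not compute this subspace.

\subsection{Phased Spectral Signing}

In any dimension, let $\rho$ be the product probability density proportional to $\prod_i(1-X_i^2)_+^4$. The Metropolis rule accepts a move from $X$ to $X+d$ with probability
\[
 \pi(X,d)=\min\{1,\rho(X+d)/\rho(X)\}.
\]
Let $k_0\ge3\cdot10^4$ be a sufficiently large integer constant. Algorithm~\ref{alg:main} runs the phases. Each phase repeats Algorithm~\ref{alg:trial}, which consists of a walk that brings coordinates near the boundary and a landing pass that puts some of them on it.

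\begin{algorithm}[ht]
\caption{Phased spectral signing}\label{alg:main}
\begin{algorithmic}[1]
\State Set $x=0$, $V=[n]$, $H=14.45$, $b=0.175$, and declare every row large.
\For{$k=1,2,\dots$, while $x\notin\{-1,1\}^n$}
 \State Set $\delta=(k+k_0)^{-2}$, perform the row update, and set $x^0=x$.
 \State Run independent trials from $x^0$ until one ends with at least $s/1000$ active coordinates at $\pm1$.
 \State Let $x$ be the result of that trial. Increase both $H$ and $b$ by $3\delta$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{One trial}\label{alg:trial}
\begin{algorithmic}[1]
\State Set $x=x^0$ and $\beta=b+\delta$.
\For{at most $T=4\cdot10^4\,\xi^{-8}$ steps, while $(x,\beta)$ is admissible}
 \State Draw $y$ by Theorem~\ref{thm:sampler}. Set $x\gets x+y$ and $\beta\gets\beta+2\zeta$.
\EndFor
\State Stack $\xi^{-1}\m G$ and $\xi^{-1}\m F$ to form $\m C$, and draw $X\sim\rho$. \Comment{Landing pass}
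\For{each active coordinate $j$ that is not free}
 \State Draw a fair sign $\sigma$, and put $\Delta=\sigma(1-|x_j|)$ and $d=\Delta\,\m Ce_j$.
 \State With probability $\pi(X,d)$, set $X\gets X+d$ and $x_j\gets x_j+\Delta$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\sum_k3(k+k_0)^{-2}\le10^{-4}$, we always have $H\le14.4501$ and $b\le0.1751$.

\section{Analysis of the walk}\label{sec:walk}

We show that every trial restores the invariant and that a trial makes progress with constant probability. We use the two results stated in Section~\ref{sec:sampler} and the following estimate, which is proved in Appendix~\ref{app:curv}.

\begin{lemma}[One step]\label{lem:step}
Let $(x,\beta)$ be a state. Suppose that $y$ is supported on the free coordinates, $\|\m Gy\|_\infty\le\xi^3$, and $\|\m Fy\|_\infty\le\zeta$. Then $\m M(x+y)\preceq(\beta+\zeta)\m I$, and
\[
 \Phi(x+y,\beta+2\zeta)\le\Phi(x,\beta)+p^\top y+\tfrac12y^\top\m Sy+\xi^8s,
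\]
where the vector $p$ depends only on the state.
\end{lemma}

The full matrix $\overline{\m M}$ dominates $\m M$, so a trial starts at a state. Also $T\zeta=O(\xi)\le\delta/10$. By the lemma, the walk therefore moves from state to state, with $\beta\le b+\delta+2T\zeta$.

\subsection{The invariant}

\begin{proposition}\label{prop:safe}
If \eqref{eq:inv} holds at $x^0$ with parameters $(H,b)$, then it holds at the end of every trial with parameters $(H+3\delta,b+3\delta)$.
\end{proposition}

\begin{proof}
The landing pass keeps $X$ in the unit cube. So its total displacement changes each row of $\m G$ and of $\m F$ by at most $2\xi$.

By concavity, $u_\iota(x+y)\le u_\iota(x)+g_\iota^\top y$. A light barrier is below $-\delta$ and is still negative after a step. A barrier in $\cF$ grows by at most $\zeta$. Hence each medium barrier ends the trial below $T\zeta+2\xi\le\delta$. A large row moves by at most the same amount. A clipped small row moves by at most $\xi^3$ in a step, and by at most $\zeta$ while it has drifted. Its total movement is thus at most $\delta/2+\xi^3+T\zeta+2\xi\le\delta$. The landing pass multiplies each weight by at most $e^{2\xi}$, so at the end $\m M\preceq(b+2\delta)\m I$.

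Now raise $H$ by $3\delta$. The condition on large rows is restored. Every medium barrier falls by at least $6\delta$, so it is nonpositive, and $\m M$ only decreases. For a small row, the second part of Lemma~\ref{lem:psi}(a) and $\nu_i(r_i)<8$ show that the new barriers are at most
\[
 u_{i\sigma}(x^0)+\frac25\Bigl(\frac{\delta-3\delta}{r_i}+\frac35\cdot8\Bigr)\le-\frac2{5\delta^2},
\]
where the first term is computed with the old threshold. Small rows have $\ones^\top z_i\le1$ and $r_i\ge\delta^3/2$. Their total contribution to $\overline{\m M}$ is therefore a nonnegative symmetric matrix with row sums at most $\delta^{-6}e^{-2/(5\delta^2)}\le\delta$. Hence $\overline{\m M}\preceq(b+3\delta)\m I$.
\end{proof}

\subsection{Progress}

\begin{proposition}\label{prop:progress}
With probability at least $1/8$, a trial ends with at least $s/1000$ active coordinates equal to $\pm1$.
\end{proposition}

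\begin{proof}
Let $\tau\le T$ be the number of steps, and set all later increments to zero. Given the past, each step is symmetric and has the second moments in Theorem~\ref{thm:sampler}. We bound the probability of each way to stop other than the failure of (A3).

\emph{The time limit.} The squared norm of the active part of $x$ lies in $[0,s]$. Each step raises it by at least $10^{-4}\xi^8s$ in expectation. So $\E\tau\le10^4\xi^{-8}$ and $\Pr[\tau=T]\le1/4$.

\emph{The potential.} Initially $\Phi\le s/\delta$. By Lemma~\ref{lem:step}, each step raises $\Phi$ by $O(\xi^8s)$ in expectation. Its final value thus has mean at most $s/\delta+O(s)\le2s/\delta$. The Neumann series is entrywise nonnegative, so $\ones^\top\hat v\le\Phi$. Hence (A1) fails at time $\tau$ with probability at most $2\delta$.

\emph{Small rows.} Let $Z_l=\bar a_i^\top(x-x^0)$ after $l$ steps. Its increments are symmetric, are at most $\xi^3$ in absolute value, and have conditional variance at most $K\xi^8\|\bar a_i\|^2$. Thus $\E Z_l^2=O(\|\bar a_i\|^2)$ for $l\le T$, and
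\[
 \E Z_{l+1}^4-\E Z_l^4\le(6\E Z_l^2+\xi^6)K\xi^8\|\bar a_i\|^2 .
\]
Summing and using $\|\bar a_i\|^2\le8\delta^6$ gives $\E Z_T^4=O(\delta^6\|\bar a_i\|^2)$. As $\sum_i\|\bar a_i\|^2\le s$, the expected number of drifted rows at time $\tau$ is $O(\delta^2s)$. Hence (A2) fails with probability $O(\delta)$.

With probability at least $1/2$, then, the walk ends with $s'\ge s/200$ coordinates that are not free. Condition on such an outcome. In the landing pass each proposal is symmetric, so $X$ keeps the law $\rho$. Also $\|d\|\le2\xi^2\sqrt\Lambda$. By \eqref{eq:accept} below, each of the $s'$ coordinates draws the outward sign and is accepted with probability at least $2/5$. So at least $s'/5$ of them land with probability at least $1/4$.
\end{proof}

\section{Metropolis sampling}\label{sec:sampler}

Let $\m C$ be a matrix with $p$ columns of norm at most $\Omega$, where $\Omega$ is a sufficiently large integer. The \emph{constrained walk} for $\m C$ starts from $X\sim\rho$ and $w=0\in\R^p$, and repeats the following move $p\Omega^6$ times. Choose $j\in[p]$ and a sign $\sigma$ uniformly, and put $d=\sigma\Omega^{-3}\m Ce_j$. With probability $\pi(X,d)$, add $d$ to $X$ and add $\sigma\Omega^{-3}e_j$ to $w$. The output is $w$.

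Zero rows of $\m C$ can be ignored. Each coordinate of the initial state is drawn by rejection in $O(1)$ expected time. A move touches only the nonzero entries of one column. So the expected cost is $O(\Omega^6(p+\operatorname{nnz}\m C))$, where $\operatorname{nnz}$ counts nonzero entries.

\begin{lemma}[The constrained walk]\label{lem:metropolis}
In every dimension and for every $d$,
\begin{equation}\label{eq:accept}
 \E_{X\sim\rho}\,\pi(X,d)\ge1-K\|d\| .
\end{equation}
The output of the constrained walk always satisfies $\|\m Cw\|_\infty\le2$. Its second moment $\m Z=\E ww^\top$ satisfies
\[
 \m Z\preceq\m I,\qquad\m C\m Z\m C^\top\preceq4\m I,\qquad
 \m Z\succeq\tfrac12\m I-K\m C^\top\m C-\m E
\]
for some $\m E\succeq0$ with $\tr\m E\le p/\Omega$.
\end{lemma}

No mixing is required. The lemma uses only stationarity and reversibility, and this is why the number of sweeps does not depend on the dimensions.

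Let $N_V$ be the number of input entries in the active columns.

\begin{theorem}[Step sampler]\label{thm:sampler}
At an admissible state, $\delta^{-O(1)}N_V$ expected operations suffice to sample a vector $y$ with the following properties. It is supported on the free coordinates, has the same law as $-y$, and always satisfies
\[
 \|\m Gy\|_\infty\le\xi^3,\qquad\|\m Fy\|_\infty\le\zeta .
\]
Its covariance $\m Y$ satisfies
\[
 \m Y\preceq K\xi^8\m I,\qquad\tr\m Y\ge10^{-4}\xi^8s,\qquad\tr(\m S\m Y)\le K\xi^8s .
\]
\end{theorem}

\noindent\emph{Proof idea.} After adding a penalty for the rows of $\m F$, we run the constrained walk on a sparse form of the equation $(\m S+\lambda\m I)h=0$. The first two bounds of Lemma~\ref{lem:metropolis} show that the covariance of $h$ is essentially at most $K(\m I+(\m S+\lambda\m I)^2)^{-1}$. The third shows that it has constant size on most eigenvectors with eigenvalue near $-\lambda$. Proposition~\ref{prop:subspace} supplies $s/1000$ such eigenvectors as $\lambda$ varies. Appendix~\ref{app:sampler} proves both statements.

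\section{Running time}\label{sec:time}

Store the active entries by rows and by columns, together with the fixed part of each row sum. Removing fixed coordinates takes one pass over the lists of the previous phase. A scale is reduced $O(\log(1/\delta))$ times in a row update, and each reduction takes one pass over its row. At a state, one pass gives all barriers and gradients, and $\zeta^{-2}$ products with $\m B+\Gam\Gam^\top$ give $\hat v$. A trial has $\delta^{-O(1)}$ steps and one landing pass. By Theorem~\ref{thm:sampler} and Proposition~\ref{prop:progress}, phase $k$ therefore costs $O(k^CN_V)$ expected operations for an absolute constant $C$.

In phase $k$ we have $s\le0.999^{k-1}n$, and so $N_V\le\min\{N,0.999^{k-1}nt\}$. The total expected cost is
\begin{equation}\label{eq:time}
 O\Bigl(\sum_{k\ge1}k^C\min\{N,0.999^{k-1}nt\}\Bigr)=O\bigl(N\log^{C+1}(2nt/N)\bigr).
\end{equation}
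Indeed, after the first $O(\log(2nt/N))$ terms the minimum is below $N$ and decays geometrically. Since $\log^{C+1}(2y)=O(y)$ for $y\ge1$, the bound is $O(nt)$.

\section{Finite-bit Implementation}\label{sec:precision}

First round every entry toward zero on a dyadic grid with spacing between $1/(200n)$ and $1/(100n)$. Column norms do not increase, and the discrepancy of any signing changes by at most $0.01$. There are $O(\log2n)$ phases, so $1/\zeta$ is always at most polylogarithmic in $n$. Let $U=(2N)^{O(1)}$ be a power of two that exceeds $N$ and every value of $1/\zeta$. All matrix entries and iteration counts are at most $U^{O(1)}$, and a number of $O(\log U)$ bits occupies $O(1)$ words.

\begin{proposition}[Finite implementation]\label{prop:finite}
For the rounded input, the algorithm can be run on numbers of $O(\log U)$ bits so that Propositions~\ref{prop:safe} and~\ref{prop:progress} remain valid and \eqref{eq:time} bounds the expected number of word operations.
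\end{proposition}

\begin{proof}
Choose a large constant $C_1$, and then a much larger constant $C_2$. Store $x$ exactly on the grid $U^{-C_2}\mathbb Z$. All other data are recomputed from $x$ at each step, so their errors do not pass from one step to the next.

\emph{Deterministic quantities.} Scales are rationals of $O(\log(1/\delta))$ bits. The row update and the tests (A2) and (A3) are done exactly. We need $\log$ on $[e^{-\eta},e^\eta]$ and $\exp$ on $[-O(\log U),O(1)]$; at smaller arguments $\exp$ is replaced by zero. Tabulate both functions on a grid of spacing about $(2N)^{-1/2}$, which takes $O(N)$ operations. A Taylor polynomial of constant degree then gives any accuracy $U^{-O(1)}$ in $O(1)$ operations. The recurrence for $\hat v$ multiplies by $\m M/\beta$, which has norm below one, so it amplifies errors only polynomially. The entries of each matrix $\m C$ are fixed polynomials in these data (see \eqref{eq:blocks}). We can thus compute barriers, loads, and a matrix $\widetilde{\m C}$ with entrywise error at most $U^{-C_2}$.

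The tests for tightness, heaviness, and (A1) use these approximations. This moves each threshold by less than a factor of two. In the proofs, that affects only unspecified constants and terms of order $\delta$.

\emph{Bounds that hold with certainty.} The finite chain keeps $\widetilde X=\widetilde X_0+\widetilde{\m C}w$ exactly, and rejects any proposal outside the open cube. Since $\|w\|_1\le U^{O(1)}$, it always has $\|\m Cw\|_\infty\le3$. Round the step $y$ toward zero on the grid before applying its random sign. It remains symmetric, and the slack in \eqref{eq:sure} preserves the bounds on $\m Gy$ and $\m Fy$. In the landing pass the proposals already lie on the grid, and $2\xi$ becomes $3\xi$. So Proposition~\ref{prop:safe} holds on every run.

\emph{Distributional bounds.} Given the stored state and the classification of rows, couple the finite chain with the exact chain. They use the same indices, the same signs, and the same leading bits of all uniform variables. The exact chain is stationary, and the coordinates of $\rho$ have bounded density. So, except with probability $U^{-10}$, two things hold: no coordinate of a state or proposal comes within $U^{-C_1}$ of $\pm1$, and no uniform variable comes within $U^{-C_1}$ of the number to which it is compared. This includes the comparisons made in drawing $X_0$. Compute acceptance ratios in floating point with $O(\log U)$ bits, normalizing by table lookup. On the event above, the acceptance probabilities have error $U^{O(C_1)-C_2}$, so the two chains make the same decisions.

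It follows that $\m Y$ changes by at most $U^{-8}$ in norm. The nuclear norm of $\m S$ is at most $U^3$, and the lower bound on $\tr\m Y$ in Appendix~\ref{app:sampler} has constant slack. The three covariance bounds therefore persist. The same coupling preserves the landing probability $2/5$. These are the only distributional facts used in Proposition~\ref{prop:progress}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round the input and run the finite implementation of Algorithm~\ref{alg:main}. By Lemma~\ref{lem:update} and Proposition~\ref{prop:safe}, the invariant holds after every phase with $H\le14.4501$. The output therefore has discrepancy at most $14.4501+0.01<14.5$ for the original matrix. For word-sized entries, rounding takes $O(N)$ operations, and \eqref{eq:time} proves (i). In general, rounding takes $\tO(L_{\rm in})$ bit operations with fast integer arithmetic. Each later operation is on $O(\log 2N)$ bits, and $nt/N\le n$. This proves (ii).
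\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aden} I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
\bibitem{AS} E. Akbas and S. Sra. Tighter bounds on Koml\'os discrepancy: existence and algorithmic results. arXiv:2609.27172, 2026.
\bibitem{AT} D. J. Altschuler and K. Tikhomirov. Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.
\bibitem{AC} E. Anand and P. Chen. The Koml\'os problem in matrix-multiplication time. arXiv:2610.20995, 2026.
\bibitem{Ball} K. Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.} 2, 1992.
\bibitem{Bana} W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms} 12, 1998.
\bibitem{Bansal} N. Bansal. Constructive algorithms for discrepancy minimization. FOCS 2010.
\bibitem{BansalExp} N. Bansal. On the Guo--Fang--Lu algorithm for Koml\'os discrepancy. arXiv:2609.33215, 2026.
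\bibitem{BDG} N. Bansal, D. Dadush, and S. Garg. An algorithm for Koml\'os conjecture matching Banaszczyk's bound. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{BJ} N. Bansal and H. Jiang. Decoupling via affine spectral-independence: Beck--Fiala and Koml\'os bounds beyond Banaszczyk. STOC 2026.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{GK} N. Guillen and V. A. Kobzar. The Koml\'os conjecture for complex discrepancy. arXiv:2609.15071, 2026.
\bibitem{GFLe} S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
\bibitem{GFLa} S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
\bibitem{JSS} V. Jain, A. Sah, and M. Sawhney. Spencer's theorem in nearly input-sparsity time. arXiv:2206.04549, 2022.
\bibitem{JRT} A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. arXiv:2305.08434, 2023.
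\bibitem{KL} S. R. Karingula and S. Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979, 2026.
\bibitem{Li} Li. Preprint, 2026. Cited as described in \cite{AC,AS}.
\bibitem{LSS} Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. ITCS 2022.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{MS} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.
\bibitem{Rag} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. System Sci.} 37, 1988.
\bibitem{SV} G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
\bibitem{Spencer} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 1985.
\end{thebibliography}

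\appendix

\section{Barriers and row updates}\label{app:rows}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Let $\kappa(\theta)=\log(\cosh\theta+x\sinh\theta)$, the logarithmic moment generating function of a sign with mean $x$. Then $\kappa(0)=0$, $\kappa'(0)=x$, and $0\le\kappa''\le1$. Hence
\[
 x\theta\le\kappa(\theta)\le x\theta+\theta^2/2,\qquad\theta\kappa'(\theta)-\kappa(\theta)\le\theta^2/2 .
\]
Taking $\theta=\eta\bar c$ proves the second part of (a), and proves (c) for $|c|<1$. The lower bound $\psi\ge cx$ follows because $(|c|-1)_+\ge(c-\bar c)x$. For $|c|>1$ we have $c\psi_c=|c|$ and $\psi\ge|c|-2$, which completes (c). Part (b) follows by differentiation, using
\[
 |\psi_x|\le\frac{e^\eta\sinh(\eta|\bar c|)}{\eta}\le\frac{e^\eta\sinh\eta}{\eta}\,|\bar c|\le5|\bar c| .
\]

It remains to prove $\psi\le cx+\frac35c^2$ for $|c|>1$. By symmetry, take $c>1$. Apply $\log y\le\log y_0+y/y_0-1$ with $y_0=\sinh\eta/(\eta c)$ to get
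\[
 \psi-cx\le(1+\coth\eta)c-1-\frac1\eta+\frac1\eta\log\frac{\sinh\eta}{\eta c}
 \le2.2c-1.642-\tfrac56\log c .
\]
Here we used $\coth\eta<1.2$ and $\eta^{-1}\log(\sinh\eta/\eta)<0.1912$. The function $f(c)=0.6c^2-2.2c+1.642+\frac56\log c$ has $f''>1/3$ on $[1,\infty)$. Also $f(1.3)>0.014$ and $|f'(1.3)|<0.002$. So $f\ge0.014-\frac32(0.002)^2>0$ on this interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
The top eigenvalue of a nonnegative symmetric matrix does not increase under an entrywise decrease, a Loewner decrease, or passage to a principal submatrix. We check the three operations in turn.

\emph{Removal.} Moving a coordinate out of $V$ replaces $\psi(c,x_j)$ by $cx_j$, which is no larger. So barriers do not increase, and the new $\overline{\m M}$ is entrywise at most a principal submatrix of the old one.

\emph{Release.} By \eqref{eq:inv} and Lemma~\ref{lem:psi}(a), the new barriers satisfy
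\[
 u_{i\sigma}\le\tfrac25\bigl(-5\cdot14.45+\tfrac35\cdot25\cdot\tfrac{11}5\bigr)+9.84=-5.86 .
\]
We have $z_{ij}\le\frac{25}8a_{ij}^2$, and Cauchy--Schwarz gives $z_iz_i^\top\preceq(\ones^\top z_i)\diag(z_i)$. Since $e^{5.86}>350$,
\[
 \sum_\sigma e^{u_{i\sigma}}z_iz_i^\top\preceq\frac2{350}\cdot\frac{625}{64}\cdot\frac{11}5\,\diag\bigl((a_{ij}^2)_j\bigr)\preceq\frac18\diag\bigl((a_{ij}^2)_j\bigr).
\]
The right side is the deposit that the release removes.

\emph{Scale reduction.} Decrease the scale $r$ continuously from $r_i$ to $\gamma r_i$, and put $\theta=\log(1/r)$ and $c_j=\sigma a_{ij}/r$. Throughout, $\nu_i(r)<8$, so at most seven of the $c_j$ have $|c_j|>1$. The barrier $u$ is continuous and piecewise smooth in $\theta$. By Lemma~\ref{lem:psi}(c),
\[
 \frac{du}{d\theta}=u-9.84+\frac25\sum_{j\in V}(c_j\psi_c-\psi)(c_j,x_j)
 \le u-9.84+\frac25\Bigl(2\cdot7+\frac35\Bigr)=u-4 .
\]
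So $u$ stays nonpositive and $du/d\theta\le-4$. Each $z_{ij}$ grows at most like $e^{2\theta}$. Hence $e^uz_iz_i^\top$ does not increase in any entry.

For the size bounds, a medium row has $\nu_i(r_i)\ge\gamma^2\nu_i(\gamma r_i)\ge8\gamma^2>7.998$. A row whose scale is still $1/5$ has $\nu_i(r_i)\le25q_i\le55$. A row whose scale has ever been reduced has $\nu_i(r_i)<8$, because removing coordinates cannot increase $\nu_i$. Finally, every scale exceeds $\gamma\delta^3$, because $\delta$ decreases from phase to phase.
\end{proof}

\section{Curvature and stability}\label{app:curv}

At a state, put $\m T=\Gam^\top(\beta\m I-\m B)^{-1}\Gam$. Since $\m M\prec\beta\m I$, we have $0\preceq\m T\prec\m I$. The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
 \m I+\Gam^\top\m R\Gam=(\m I-\m T)^{-1},\qquad\m N=2(\m I-\m T)^{-1}-\m I .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
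We first bound the index of $\m S$ and then add the number of constraints.

\emph{The index.} Coordinates with $D_{jj}=0$ give zero columns of $\m J$ and can be omitted. Let $\m J_\cL$ consist of the light rows of $\m J$, and put $\m U=\m J_\cL\m D^{-1}\m J_\cL^\top$. Then $\tr\m U\le s/3$. The matrices $\m D^{-1/2}\m J_\cL^\top\m N_{\cL\cL}\m J_\cL\m D^{-1/2}$ and $\m N_{\cL\cL}^{1/2}\m U\m N_{\cL\cL}^{1/2}$ have the same nonzero eigenvalues. So $\m S$ has the same index as $\m U-(\m N_{\cL\cL})^{-1}$.

By \eqref{eq:woodbury} and block inversion,
\[
 (\m N_{\cL\cL})^{-1}=(\m I-\m Q)(\m I+\m Q)^{-1},\qquad
 \m Q=\m T_{\cL\cL}+\m T_{\cL\cF}(\m I-\m T_{\cF\cF})^{-1}\m T_{\cF\cL}\succeq0 .
\]
For $y\ge0$,
\[
 \frac{1-y}{1+y}-(0.92-1.28y)=\frac{0.08(1-4y)^2}{1+y}\ge0 .
\]
So the index of $\m S$ is at most that of $\m U+1.28\m Q-0.92\m I$. This last matrix is the Schur complement of the negative definite $\cF$ block in
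\[
 \begin{pmatrix}\m U&0\\0&0\end{pmatrix}+1.28\,\m T-\begin{pmatrix}0.92\,\m I&0\\0&1.28\,\m I\end{pmatrix},
\]
and so the two have equal index. If $\m X\succeq0$ and $\m W\succ0$, the index of $\m X-\m W$ is at most $\tr(\m W^{-1}\m X)$. Therefore
\begin{equation}\label{eq:index}
 \operatorname{index}(\m S)\le\frac s{2.76}+\frac{1.28}{0.92}\sum_{\iota\in\cL}T_{\iota\iota}+\sum_{\iota\in\cF}T_{\iota\iota} .
\end{equation}

\emph{The count.} Let $\mu s$ be the total mass of the large rows, so $0\le\mu\le1$. There are at most $5\mu s/11$ large rows. Put $m_\iota=e^{u_\iota}(\ones^\top z_\iota)^2$. From $\ones^\top\m M\ones\le\beta s$ we get
\[
 \sum_\iota m_\iota\le(0.1751-\mu/8)s .
\]
Medium rows have $z_{\iota j}\le1/8$ and $\ones^\top z_\iota\ge0.99975$. Also $\beta\m I-\m B\succeq\m I/20$. Hence
\[
 T_{\iota\iota}\le20e^{u_\iota}\|z_\iota\|^2\le2.501m_\iota .
\]
A tight row has $1\le1.001m_\iota$. Its constraint and its term in \eqref{eq:index} thus cost at most $3.502m_\iota$ together. The term of any other row is at most $\frac{1.28}{0.92}\cdot2.501m_\iota<3.502m_\iota$.

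By \eqref{eq:basic} and (A1), the loads sum to at most $\Lambda s/\delta^2$, so at most $\delta s$ rows are heavy. Now add the index of $\m S$, the number of rows of $\m F$, and the number of coordinates that are not free. Using (A2) and (A3), the total divided by $s$ is at most
\[
 \frac{5\mu}{11}+\frac1{2.76}+3.502\Bigl(0.1751-\frac\mu8\Bigr)+2\delta+\frac1{200}
 \le0.9806+0.0168\mu+2\delta<0.999 .
\]
Intersecting the nonpositive spectral subspace of $\m S$ with these constraints proves the proposition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Light rows.} We have $\|\m M/\beta\|\le1-\zeta$ and $\widehat{\m R}=(\m I-(\m M/\beta)^{\zeta^{-2}})\m R$. So $\m R\preceq2\widehat{\m R}$, and $v=\m R\ones$ satisfies $\|v-\hat v\|\le\zeta\sqrt s$. Let $\Gam_\cL$ consist of the light columns of $\Gam$. Light rows have weight at most one. The matrix $\Gam_\cL^\top\widehat{\m R}\Gam_\cL$ is therefore nonnegative and symmetric, with row sums at most $\Lambda z_\iota^\top\hat v\le\Lambda\Theta$. It follows that
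\begin{equation}\label{eq:light}
 \|\Gam_\cL^\top\m R\Gam_\cL\|\le2\Lambda\Theta,\qquad\text{equivalently}\qquad
 \Gam_\cL\Gam_\cL^\top\preceq2\Lambda\Theta(\beta\m I-\m M).
\end{equation}

\emph{The change in $\m M$.} For $\iota\in\cL$, put $\epsilon_\iota=e^{u_\iota(x+y)-u_\iota(x)}-1$. By \eqref{eq:basic}, $\partial_j^3u_\iota=18g_{\iota j}^3$ is $O(z_{\iota j})$ throughout the cube. Since $\|y\|_\infty$ and $|g_\iota^\top y|$ are at most $\xi^3$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 \epsilon_\iota=g_\iota^\top y+\tfrac12(g_\iota^\top y)^2-\tfrac32\sum_jg_{\iota j}^2y_j^2+O(\xi^9),\qquad|\epsilon_\iota|\le2\xi^3 .
\end{equation}
Let $\bm\Delta=\Gam_\cL\diag(\epsilon)\Gam_\cL^\top$. By \eqref{eq:light}, $\bm\Delta\preceq4\xi^3\Lambda\Theta(\beta\m I-\m M)$. So $\m M+\bm\Delta\prec\beta\m I$, and
\[
 \m R':=(\beta\m I-\m M-\bm\Delta)^{-1}\preceq(1+8\xi^3\Lambda\Theta)\m R .
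\]
By concavity, the weights in $\cF$ grow by a factor of at most $e^\zeta$. Thus $\m M(x+y)\preceq\m M+\bm\Delta+\zeta\m I$. This proves the first claim. With the resolvent identity, it also gives
\begin{equation}\label{eq:second}
 \Phi(x+y,\beta+2\zeta)\le\ones^\top\m R'\ones=\Phi(x,\beta)+v^\top\bm\Delta v+(\bm\Delta v)^\top\m R'(\bm\Delta v).
\end{equation}

\emph{The two terms.} Put $f=\Gam_\cL^\top v$ and $\hat f=\Gam_\cL^\top\hat v$. Then $\|\hat f\|\le\Theta\sqrt{\Lambda s}$ and $\|f-\hat f\|\le\zeta\sqrt s$. With $p=\sum_{\cL}\hat f_\iota^2g_\iota$, equation \eqref{eq:taylor} gives
\[
 v^\top\bm\Delta v=\sum_\cL\epsilon_\iota f_\iota^2
 =p^\top y+\tfrac12\|\m Jy\|^2-\tfrac12y^\top\m Dy+O(\Lambda\Theta^2\xi^9s).
\]
Next, $\bm\Delta v=\Gam_\cL e$ with $e_\iota=\epsilon_\iota f_\iota$. Here $\|\m J_\cL y\|\le\xi^3\Theta\sqrt{\Lambda s}$ and $\|e-\m J_\cL y\|=O(\xi^6\Theta\sqrt{\Lambda s})$. By \eqref{eq:light} and the bound on $\m R'$,
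\[
 (\bm\Delta v)^\top\m R'(\bm\Delta v)\le(\m Jy)^\top\Gam^\top\m R\Gam(\m Jy)+O(\Lambda^3\Theta^4\xi^9s).
\]
The quadratic terms add up to $\frac12y^\top\m Sy$. The errors total $O(\delta^{-61}\xi^9s)\le\xi^8s$.
\end{proof}

\section{Metropolis sampling proofs}\label{app:sampler}

\begin{proof}[Proof of Lemma~\ref{lem:metropolis}]
\emph{The acceptance probability.} Let $S_d=d^\top\nabla\log\rho(X)$, with $X\sim\rho$. The coordinates of $\nabla\log\rho(X)$ are independent, symmetric, and have finite fourth moment. So $\E S_d^2\le K\|d\|^2$ and $\E S_d^4\le K\|d\|^4$. We claim that
\begin{equation}\label{eq:expand}
 \bigl\|\pi(X,d)-1-\min\{S_d,0\}\bigr\|_{L^2(\rho)}\le K\|d\|^2 .
\end{equation}
The function $\phi=\sqrt\rho$ is a product of copies of a multiple of $(1-y^2)_+^2$, which has two derivatives in $L^2(\R)$. Its squared Fourier transform, suitably normalized, is thus the density of a vector $\theta$ with independent, identically distributed, symmetric coordinates of finite fourth moment. By Plancherel's theorem,
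\[
 \|\phi(\cdot+d)-\phi-\partial_d\phi\|_{L^2}^2\le\tfrac14\E(d^\top\theta)^4\le K\|d\|^4 .
\]
Hence $\phi(X+d)/\phi(X)$ is within $K\|d\|^2$ of $1+S_d/2$ in $L^2(\rho)$. The map $\Psi(y)=\min\{1,y_+^2\}$ is $2$-Lipschitz and sends this ratio to $\pi(X,d)$. Also $|\Psi(1+S/2)-1-\min\{S,0\}|\le S^2/4$ for all real $S$. This proves \eqref{eq:expand}. It implies \eqref{eq:accept}, which is trivial for $\|d\|\ge1$.

\emph{Stationarity.} Let $n'=p\Omega^6$, and let $X_l,w_l$ be the values after $l$ moves. An accepted move with given $j,\sigma$ from $X$ to $X+d$ has density $\min\{\rho(X),\rho(X+d)\}/(2p)$, as does the opposite move. So every $X_l$ has law $\rho$, and
\begin{equation}\label{eq:reverse}
 (X_{l-1},X_l,w_l-w_{l-1})\quad\text{and}\quad(X_l,X_{l-1},w_{l-1}-w_l)\quad\text{have the same law.}
\end{equation}
Now $\m Cw=X_{n'}-X_0$, and both states lie in the unit cube and have second moment at most $\m I$. This gives $\|\m Cw\|_\infty\le2$ and $\m C\m Z\m C^\top\preceq4\m I$.

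\emph{The covariance.} Fix $u\in\R^p$. Put $\chi_l=u^\top(w_l-w_{l-1})$ and $f(X)=\E[\chi_l\mid X_{l-1}=X]$. By \eqref{eq:reverse}, $\E[\chi_l\mid X_l]=-f(X_l)$, and the transition operator $\mathcal P$ is a self-adjoint contraction on $L^2(\rho)$. The Markov property gives $\E\chi_l\chi_{l+k}=-\langle f,\mathcal P^{k-1}f\rangle$ for $k\ge1$. Thus
\[
 u^\top\m Zu=n'\E\chi_1^2-2\sum_{k=1}^{n'-1}(n'-k)\langle f,\mathcal P^{k-1}f\rangle .
\]
For $|y|\le1$, the sum $\sum_{k<n'}(n'-k)y^{k-1}=\sum_{l<n'}(1+y+\dots+y^{l-1})$ lies in $[0,n'^2/2]$. By the spectral theorem,
\begin{equation}\label{eq:twosided}
 n'\E\chi_1^2-\E(n'f)^2\le u^\top\m Zu\le n'\E\chi_1^2 .
\end{equation}
Let $d_j=\Omega^{-3}\m Ce_j$, so $\|d_j\|\le\Omega^{-2}$. By \eqref{eq:accept}, $n'\E\chi_1^2=\sum_ju_j^2\,\E\pi(X,d_j)$ lies between $\frac12\|u\|^2$ and $\|u\|^2$. By \eqref{eq:expand},
\[
 n'f=\frac{\Omega^3}2\sum_ju_j\bigl(\pi(X,d_j)-\pi(X,-d_j)\bigr)
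 =\tfrac12(\m Cu)^\top\nabla\log\rho(X)+\tfrac12u^\top\epsilon(X),
\]
where the vector $\epsilon(X)$ does not depend on $u$ and $\E\epsilon_j^2\le K\Omega^{-2}$. So $\E(n'f)^2\le K\|\m Cu\|^2+u^\top\m Eu$ with $\m E=\E\epsilon\epsilon^\top$. Its trace is at most $p/\Omega$. Substituting in \eqref{eq:twosided} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Restrict $\m J,\m F,\m G$ to their free columns, and $\m S,\m D$ to the corresponding principal submatrices. Put $P=\delta^{-28}$ and $\Xi=\zeta^{-8}$. By \eqref{eq:basic}, $\|\m D\|\le3\Theta^2\Lambda<P$.

\emph{A penalty for the constraints.} Let $\m F_1$ consist of the rows of $\m F$ with squared norm at most $\delta^{-37}$, and let $\m F_2$ consist of the rest. Since $\|\m F\|_F^2\le2\Lambda s$, the matrix $\m F_2$ has at most $\delta s/P$ rows. Append the rows of $\zeta^{-2}\m F_1$ to $\m J$ to form $\bar{\m J}$. Append the same number of zero columns to $\Gam$, and define $\m T$ and $\m N$ as before. Then $\m I\preceq\m N\preceq\zeta^{-1}\m I$, and
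\[
 \bar{\m S}:=\bar{\m J}^\top\m N\bar{\m J}-\m D=\m S+\zeta^{-4}\m F_1^\top\m F_1 .
\]
The matrix $\bar{\m J}$ has at most $2\Lambda s$ rows, and its rows and columns have norm at most $\zeta^{-3}$. So the positive part of $\bar{\m S}$ has trace $\tr\bar{\m S}_+\le\zeta^{-7}s$. For every $u$,
\begin{equation}\label{eq:Jbound}
 \|\bar{\m J}u\|^2\le u^\top\bar{\m S}u+P\|u\|^2 .
\end{equation}
By Proposition~\ref{prop:subspace}, $\bar{\m S}$ has at least $s/1000$ eigenvalues in $(-P,0]$.

\emph{A sparse system.} For $\omega=(\omega_1,\omega_2,\omega_3)$, with $\omega_1,\omega_2$ indexed by the rows of $\bar{\m J}$ and $\omega_3\in\R^V$, define
\[
 \m L\omega=\bigl(\omega_1,\ \omega_2-\omega_1-\Gam^\top\omega_3,\ (\beta\m I-\m B)\omega_3-\Gam\omega_2\bigr),\qquad
 \m O\omega=2\omega_2-\omega_1 .
\]
Also put $\m J_0h=(\bar{\m J}h,0,0)$. Eliminating $\omega_3$ and using \eqref{eq:woodbury} shows that $\m L$ is invertible, with
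\[
 \|\m L\|=O(1),\qquad\|\m L^{-1}\|=O(1/\zeta),\qquad\m O\m L^{-1}\m J_0=\m N\bar{\m J}.
\]
Let $c>0$ be a small absolute constant. For $\lambda\in\{0,\dots,P-1\}$, let $\m C$ act on $w=(h,\omega)$ through the four blocks
\begin{equation}\label{eq:blocks}
\begin{aligned}
 \m C_1w&=c\bigl(\Xi\bar{\m J}^\top\m O\omega+(\lambda\m I-\m D)h\bigr),&\qquad\m C_2w&=\Xi(\Xi\m L\omega-\m J_0h),\\
 \m C_3w&=\delta^4\m Gh,&\m C_4w&=\zeta^{-1}\m Fh .
\end{aligned}
\end{equation}
It has $p\le6\Lambda s$ columns, each of norm at most $\Omega=\zeta^{-17}$. It has $O(N_V)$ nonzero entries, all of which are explicit. Direct substitution gives
\begin{equation}\label{eq:residual}
 (\bar{\m S}+\lambda\m I)h=c^{-1}\m C_1w-\Xi^{-1}\bar{\m J}^\top\m O\m L^{-1}\m C_2w .
\end{equation}

\emph{The sampler.} Choose $\lambda$ uniformly, run the constrained walk for $\m C$, and output $y=\pm\xi^4\sqrt P\,h$ with an independent fair sign. The expected cost is $\delta^{-O(1)}N_V$. Whenever $\|\m Cw\|_\infty\le3$, and hence always,
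\begin{equation}\label{eq:sure}
 \|\m Gy\|_\infty\le3\xi^4\delta^{-18}\le\xi^3/2,\qquad\|\m Fy\|_\infty\le3\xi^4\delta^{-14}\zeta\le\zeta/2 .
\end{equation}
Writing $\m X_\lambda=\E[hh^\top\mid\lambda]$, we have $\m Y=\xi^8\sum_\lambda\m X_\lambda$.

\emph{Upper bounds.} Fix $\lambda$, and let $\m W_\lambda=(\m I+(\bar{\m S}+\lambda\m I)^2)^{-1}$. For a unit vector $u$, put $u'=\m W_\lambda u$ and $u''=(\bar{\m S}+\lambda\m I)\m W_\lambda u$. Then
\[
 u=u'+(\bar{\m S}+\lambda\m I)u'',\qquad\|u'\|^2+\|u''\|^2=u^\top\m W_\lambda u .
\]
Since $\lambda\ge0$ and $|\theta|^3\le(1+\theta^2)^2$ for real $\theta$, \eqref{eq:Jbound} gives $\|\bar{\m J}u''\|^2\le1+P$. By \eqref{eq:residual},
\[
 u^\top h=u'^\top h+c^{-1}u''^\top\m C_1w-\Xi^{-1}(\bar{\m J}u'')^\top\m O\m L^{-1}\m C_2w .
\]
Apply $\m Z\preceq\m I$ to the first term and $\m C\m Z\m C^\top\preceq4\m I$ to the other two. This gives
\[
 u^\top\m X_\lambda u\le3\|u'\|^2+12c^{-2}\|u''\|^2+O(P\zeta^{-2}\Xi^{-2}).
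\]
Hence $\m X_\lambda\preceq K\m W_\lambda+\Xi^{-1}\m I$. For every real $\theta$, we have $\sum_{\lambda\ge0}(1+(\theta+\lambda)^2)^{-1}\le K/(1+\theta_+)$. Therefore
\[
 \m Y\preceq\xi^8\bigl(K(\m I+\bar{\m S}_+)^{-1}+P\Xi^{-1}\m I\bigr).
\]
This proves $\m Y\preceq K\xi^8\m I$. Since $\m S\preceq\bar{\m S}_+$, it also proves $\tr(\m S\m Y)\le\xi^8(Ks+P\zeta s)=O(\xi^8s)$.

\emph{The lower bound.} Let $E_\lambda$ be the intersection of $\ker\m F_2$ with the spectral subspace of $\bar{\m S}$ for $(-\lambda-1,-\lambda]$. These spaces are mutually orthogonal, and their dimensions sum to at least $s/1000-\delta s$. For a unit vector $u\in E_\lambda$, define its lift
\[
 \tilde u=(u,\ \Xi^{-1}\m L^{-1}\m J_0u).
\]
By \eqref{eq:Jbound}, $\|\bar{\m J}u\|\le\sqrt P$. So the second component of $\tilde u$ has norm at most $1/10$. Moreover,
\[
 \m C_2\tilde u=0,\qquad\|\m C_1\tilde u\|=c\|(\bar{\m S}+\lambda\m I)u\|\le c,\qquad
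 \|\m C_4\tilde u\|=\zeta^{-1}\|\m F_1u\|\le\zeta\sqrt P\le c .
\]
Choose $c$ so that $2Kc^2\le1/20$ for the constant $K$ of Lemma~\ref{lem:metropolis}, and let $\m E_\lambda$ be the error matrix in that lemma. Its bounds on $\m Z$ give
\[
 2u^\top\m X_\lambda u+\tfrac2{100}\ \ge\ \tilde u^\top\m Z\tilde u\ \ge\ \tfrac9{20}-K\delta^8\|\m Gu\|^2-\tilde u^\top\m E_\lambda\tilde u .
\]
Sum this over an orthonormal basis of each $E_\lambda$. The terms $\|\m Gu\|^2$ add up to at most $\|\m G\|_F^2\le2\Lambda s$. The lift has squared norm at most $2$ as an operator on $E_\lambda$, so the last terms add up to at most $2Pp/\Omega\le\delta s$. We conclude that
\[
 \sum_\lambda\tr\m X_\lambda\ge0.215\,\frac s{1000}-O(\delta s)\ge2\cdot10^{-4}s .
\]
This is twice the required lower bound.
\end{proof}

\end{document}
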